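# The price of a single ranking for macro-at-$k$ utilities in extreme multi-label classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme multi-label classifier usually returns one ranked list of labels per instance, which is then cut at whatever length $k$ is needed. For precision@$k$, one list is optimal for every $k$. Macro-averaged utilities budgeted at $k$ reflect long-tail performance much better, but they have been optimized only for one budget at a time. We ask how much is lost when a single ranking must serve all budgets $1,\dots,K$. For macro-precision, macro-$F_\beta$ and macro-Jaccard in the expected test utility framework, with many more than $K$ labels, the largest fraction of the optimum that can be guaranteed at all these budgets is
$$(1+o(1))\,\frac{(\ln\ln K)^2}{\ln K}.$$
The upper bound holds even for randomized rankings built from the true label probabilities. A randomized polynomial-time algorithm attains it, including the leading constant. We also determine this fraction up to constant factors for every set of budgets. In contrast, macro-recall and coverage admit constant guarantees.

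## 1 Introduction

In extreme multi-label classification (XMLC), a few labels are chosen for each instance from a very large collection. The number of labels to be shown often depends on the device or on how far a user scrolls, and benchmarks report several values of $k$ side by side. Systems therefore produce rankings. For precision@$k$ this costs nothing, because sorting by probability is optimal at all cutoffs [4, 5].

Schultheis et al. [1] argued that performance on tail labels is better measured by macro-averaged utilities with exactly $k$ predictions per instance. They optimized these in the *expected test utility* (ETU) framework [6]. Later work treated the population framework [2] and online prediction [3]. All of these fix $k$ before any prediction is made. This leaves open whether good predictions for different budgets can be prefixes of the same lists.

**Table 1:** Upper bounds on the fraction of optimal macro-precision in the six-instance example.

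| Private instances that rank their label first | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| @1 | 3/7 | 4/7 | 5/7 | 6/7 | 1 | 1 |
| @5 | 1 | 14/15 | 13/15 | 4/5 | 11/15 | 2/3 |

Table 1 shows a conflict at ordinary budgets. Take five labels, each relevant with probability $1/3$ for its own private instance and with probability $1$ for one shared instance. All other probabilities are zero, and five further labels are never relevant. The sum of the expected precisions can reach $7/3$ at $k=1$ and $5$ at $k=5$. If $t$ private instances rank their own label first, this sum is at most $1+t/3$ at $k=1$ and at most $5-t/3$ at $k=5$. Every ranking thus loses at least 20% at one of the two budgets. The cause is *dilution*: a mediocre prediction made for a small budget stays in the denominator when better predictions become affordable.

Nested solutions for growing budgets are the subject of incremental maximization. Constant guarantees are known for monotone submodular objectives [7, 11], for matchings [8, 9], and for objectives that are monotone, subadditive and accountable [10]. Logarithmic losses occur in the cardinality-robust knapsack problem [12]. In these problems, extending a feasible solution never lowers its value, so dilution is absent. We borrow geometrically spaced budgets and random offsets from this literature [9, 10]. We know of no earlier bound, in either direction, on rankings for macro-precision or macro-$F$ at several budgets.

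We show that dilution rules out any constant guarantee, and we find the exact first-order loss. It is the same for precision, Jaccard and every $F_\beta$. For an arbitrary set of budgets, the guarantee has order $(\ln T)/T$, where $T$ is the largest number such that $T$ of the budgets are separated by factors of at least $T$. The matching algorithm solves only linear programs, and never needs the optimal prediction for any single budget.

## 2 Setup and notation

There are $n$ test instances and $m$ labels. The label matrix $(y_{ij})\in\{0,1\}^{n\times m}$ has independent rows. Its marginals $\eta_{ij}=\mathbb P(y_{ij}=1)$ are known and not all zero. We write $[n]=\{1,\dots,n\}$, $\eta_j(S)=\sum_{i\in S}\eta_{ij}$ and $P_j=\eta_j([n])$.

A prediction $\hat Y$ consists of sets $S_1,\dots,S_m\subseteq[n]$, where label $j$ is predicted on the instances in $S_j$. It is *budgeted at $k$* if each instance belongs to exactly $k$ sets. Given a binary utility $\psi$ of the numbers of true positives, false positives and false negatives, the expected macro-average is
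$$\Psi(\hat Y)=\frac1m\sum_{j=1}^m\mathbb E\,\psi(\mathrm{tp}_j,\mathrm{fp}_j,\mathrm{fn}_j),$$
with $0/0=0$. Let $\Psi_k^*$ be its maximum over predictions budgeted at $k$.

A *ranking* gives each instance a permutation of the labels. Keeping the first $k$ labels of each permutation yields a prediction $\hat Y^k=(S_1^k,\dots,S_m^k)$. For a set of budgets $\mathcal K\subseteq[m]$ with largest element $K$, the *ranking ratio* is
$$\Gamma_m(\mathcal K)=\inf_{n,\eta}\ \max_{\text{rankings}}\ \min_{k\in\mathcal K}\frac{\Psi(\hat Y^k)}{\Psi_k^*}.$$
The ranking may depend on $\mathcal K$ and on the whole matrix $\eta$.

We measure a set of budgets in two ways. Its *spread* $T(\mathcal K)$ is the largest $T$ for which $\mathcal K$ contains budgets $k_1,\dots,k_T$ with $k_{\ell+1}\ge Tk_\ell$. For $x>1$, it has *width at most $x$* if $\bigcup_{k\in\mathcal K}[\log_xk,\ \log_xk+1]$ has total length at most $x$.

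## 3 Performance measures at several budgets

### 3.1 Linear utilities and coverage

Two groups of measures from [1] are handled by standard arguments, recalled in Appendix A. Coverage is the macro-average of $\mathbf 1[\mathrm{tp}>0]$.

**Proposition 3.1.** *For instance-wise weighted utilities and for macro-recall, one ranking is optimal at every budget. For coverage, $\Gamma_m([m])\ge1-1/e$.*

### 3.2 Utilities that divide by the number of predictions

From now on we consider
$$\psi=\frac{\mathrm{tp}}{\mathrm{tp}+a\,\mathrm{fp}+b\,\mathrm{fn}},\qquad 0<a\le1,\quad 0\le b\le1,\quad a+b\ge1.\tag{1}$$
Precision has $(a,b)=(1,0)$, Jaccard has $(1,1)$, and $F_\beta$ has $(1,\beta^2)/(1+\beta^2)$.

Let $u_j(S)$ be $a\,\mathbb E\psi$ for label $j$ predicted on $S$. Put $U(\hat Y)=\sum_ju_j(S_j)=am\,\Psi(\hat Y)$ and $U_k^*=am\,\Psi_k^*$. Define
$$d_j=1+\frac ba(1+P_j),\qquad \varphi_j(S)=\frac{\eta_j(S)}{|S|+d_j}.$$
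The next lemma is the only property of (1) that we use.

**Lemma 3.2.** *For every $j$ and nonempty $S$, there are numbers $\sigma_i$ with $u_j(S)=\sum_{i\in S}\eta_{ij}\sigma_i$ and*
$$\frac1{|S|+d_j}\le\sigma_i\le\min\Big\{\frac1{|S|},\frac4{d_j}\Big\}.$$
*In particular, $\varphi_j(S)\le u_j(S)\le\eta_j(S)/|S|$.*

## 4 Constructing a ranking

### 4.1 Linear relaxation

Following the Charnes–Cooper treatment of ratios [13], we take the coefficients $\sigma$ as variables. For any $k\ge1$, let
$$v(k)=\max\Big\{\sum_{i,j}\eta_{ij}\sigma_{ij}\ :\ 0\le d_j\sigma_{ij}\le4,\quad\sum_i\sigma_{ij}\le1\ \ \forall j,\quad\sum_jd_j\sigma_{ij}\le4k\ \ \forall i\Big\}.\tag{2}$$
The function $v$ is positive and nondecreasing. Lemma 3.2 gives $v(k)\ge U_k^*$ for $k\le m$.

The construction rests on the following intuition. Suppose a label has denominator about $D$. Adding $\delta D$ good predictions earns a fraction of about $\delta$ of its attainable value, and raises $\ln D$ by about $\delta$. Letting $D$ grow by a factor of nearly $x$ therefore gives each label a total of about $\ln x$ to spend.

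While $D$ is small, a label needs very few new predictions. It can then afford to *look ahead* and sample them from the solution for a much larger budget. We stagger the labels so that all amounts of look-ahead are in use at all times.

### 4.2 Stages and a clock

Let $\mathcal K$ have width at most $x$. Fix an integer $R\ge26$ and set
$$c=\frac{\ln x}x,\quad A=\ln^2x,\quad \Lambda=\lfloor x^{1/(R+2)}\rfloor,\quad M=\frac{(R+3)x}{R^2},\quad\tau=\frac M{R^2},\quad\rho=\frac{\ln\Lambda}\tau.$$

Budget $k$ belongs to *stage* $\lfloor\log_\Lambda k\rfloor$. Let $v_s=v(\Lambda^{s+1})$, and let $\sigma^s$ be a corresponding maximizer in (2).

Let $f=\max_{j,S}\varphi_j(S)$, attained at $(j^*,S^*)$. This pair is found by sorting each column of $\eta$. Let $\mathcal S$ be the set of stages $s$ that contain a budget of $\mathcal K$ and satisfy $cv_s>f$. Budgets in other stages will be served by $j^*$ alone.

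Put $\bar v_s=\max\{v_{s'}:s'\in\mathcal S,\ s'\le s\}$, with $\max\emptyset=0$. The *target* is $w_s=\bar v_s+Af/c$ if $\bar v_s>0$, and $w_s=0$ otherwise. The extra term will ensure concentration. Finally, define the *clock* $M_s$ by
$$\mu_s=\frac{w_s-w_{s-1}}{v_s+v_{s+1}+\dots+v_{s+R-1}},\qquad M_s=\sum_{0\le s'\le s}\mu_{s'}.\tag{3}$$

**Lemma 4.1.** *For fixed $R$ and all sufficiently large $x$, we have $|\mathcal S|\le(R+3)x$ and $M_s\le M$ for every $s$.*

### 4.3 The algorithm

Divide the positions of each list into blocks. Block $0$ is position $1$. For $s\ge1$, block $s$ consists of positions $\Lambda^{s-1}+1,\dots,\Lambda^s$. Let $N_s$ be the size of block $s$.

**Algorithm 1.**

1. Give each label an independent starting time $B_j$, uniform on $[-M/R,\ M+M/R]$. Put $D_{js}=R^2d_j\,e^{\rho(M_s-B_j)}$.
2. Label $j$ has *look-ahead* $r\in\{0,\dots,R-1\}$ at stage $s\in\mathcal S$ if
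$$(R-1-r)\tau\le M_s-B_j<(R-r)\tau.$$
In that case set $\lambda_{ijs}=\rho\mu_sD_{js}\,\sigma_{ij}^{s+r}$. In all other cases set $\lambda_{ijs}=0$. *Draw* each triple $(i,j,s)$ independently with probability $\lambda_{ijs}$.
3. If $0\notin\mathcal S$, call $j^*$ the *anchor* and put it in position $1$ for all $i\in S^*$.
4. For each instance $i$, go through $s\in\mathcal S$ in increasing order. If more than $N_s$ triples $(i,j,s)$ were drawn, declare them all *lost*. Otherwise put their labels in block $s$, omitting the anchor and labels already in the list.
5. Call a label a *filler* if $B_j>M$ and it is not the anchor. Fill the empty positions among the first $K$ of each list with distinct fillers, failing if there are fewer than $K$ fillers. Complete the lists arbitrarily.

The algorithm solves at most $\log_\Lambda K+R$ linear programs with $nm$ variables each, so it runs in polynomial time.

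## 5 Bounds on the ranking ratio

We first state the limit on what any ranking can achieve. The proof is in Appendix B.

**Theorem 5.1.** *Fix a utility of the form (1). Let $m\ge2K$, and let $k_1,\dots,k_T\in\mathcal K$ satisfy $k_{\ell+1}\ge Tk_\ell$. There is a matrix $\eta$ for which every ranking satisfies, as $T\to\infty$,*
$$\frac1T\sum_{\ell=1}^T\frac{\Psi(\hat Y^{k_\ell})}{\Psi^*_{k_\ell}}\le\Big(1+O\big((\ln T)^{-1/3}\big)\Big)\frac{\ln T}T.$$
*The implied constant depends only on $b/a$.*

Since the theorem bounds an average over budgets, it also applies to the expected utilities of randomized rankings. The next result, proved in Appendix C, is the matching guarantee.

**Theorem 5.2.** *For every $\varepsilon\in(0,1)$ there are $R$, $C$ and $x_0$ with the following property. Let $\psi$ have the form (1), let $\mathcal K$ have width at most $x$ for some $x\ge x_0$, and let $m\ge CK$. For every $\eta$, with probability at least $3/4$, Algorithm 1 returns a ranking with*
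$$U(\hat Y^k)\ge(1-\varepsilon)\frac{\ln x}x\,v(k)\qquad\text{for all }k\in\mathcal K.$$
*In particular, $\Gamma_m(\mathcal K)\ge(1-\varepsilon)(\ln x)/x$.*

Together, the two theorems give the main result (Appendix D).

**Corollary 5.3.** *Fix a utility of the form (1) and $\varepsilon\in(0,1/2)$. There is a constant $C$ such that the following hold whenever $m\ge CK$.*

1. *For all sufficiently large $K$,*
$$(1-\varepsilon)\frac{(\ln\ln K)^2}{\ln K}\le\Gamma_m([K])\le(1+\varepsilon)\frac{(\ln\ln K)^2}{\ln K}.$$
2. *For all sufficiently large $t$, every set of $t$ budgets has ranking ratio at least $(1-\varepsilon)(\ln t)/t$. The set $\{1,t,\dots,t^{t-1}\}$ has ratio at most $(1+\varepsilon)(\ln t)/t$.*
3. *Every $\mathcal K$ satisfies $\Gamma_m(\mathcal K)=\Theta(\ln(2T)/T)$, where $T=T(\mathcal K)$. For all sufficiently large $T$,*
$$\Big(\frac12-\varepsilon\Big)\frac{\ln T}T\le\Gamma_m(\mathcal K)\le(1+\varepsilon)\frac{\ln T}T.$$

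These results also hold for the semi-empirical macro-$F_1$ that the block coordinate ascent of [1] optimizes. There $u_j(S)=\eta_j(S)/(|S|+P_j)$ and $d_j=2+P_j$, so Lemma 3.2 holds with $\sigma_i=1/(|S|+P_j)$.

## 6 Discussion

**Table 2:** Ranking ratio for budgets $1,\dots,K$, as $K\to\infty$ and $m/K\to\infty$.

| Utility | Ranking ratio |
|---|---|
| Instance-wise weighted utilities, macro-recall | $1$ |
| Coverage | at least $1-1/e$ |
| Macro-precision, macro-$F_\beta$, macro-Jaccard | $(1+o(1))(\ln\ln K)^2/\ln K$ |

Table 2 separates the tail measures by whether a ranking is an adequate form of output. For the last group, knowing the budget in advance can be worth an unbounded factor, even with exact probabilities and unlimited computation. Any fixed positive weight on false positives in (1) causes this. Scores obtained by optimizing each $k$ separately therefore need not be attainable by any one ranking.

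The ratio decays slowly, and our sharp statements are asymptotic. The threshold $x_0$ is very large, so Algorithm 1 would need different parameters to be useful in practice. The guarantee assumes that budgets are at most a small constant fraction of $m$, as they are in XMLC. We have not determined the best constant for coverage, or removed the factor of two for general sets of budgets.

## References

[1] E. Schultheis, M. Wydmuch, W. Kotłowski, R. Babbar, K. Dembczyński. Generalized test utilities for long-tail performance in extreme multi-label classification. NeurIPS, 2023.

[2] E. Schultheis, W. Kotłowski, M. Wydmuch, R. Babbar, S. Borman, K. Dembczyński. Consistent algorithms for multi-label classification with macro-at-$k$ metrics. ICLR, 2024.

[3] W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, K. Dembczyński. A general online algorithm for optimizing complex performance metrics. ICML, 2024.

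[4] S. E. Robertson. The probability ranking principle in IR. *Journal of Documentation*, 1977.

[5] A. K. Menon, A. S. Rawat, S. J. Reddi, S. Kumar. Multilabel reductions: what is my loss optimising? NeurIPS, 2019.

[6] K. Dembczyński, W. Kotłowski, O. Koyejo, N. Natarajan. Consistency analysis for binary classification revisited. ICML, 2017.

[7] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[8] R. Hassin, S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 2002.

[9] J. Matuschke, M. Skutella, J. A. Soto. Robust randomized matchings. arXiv:1705.06631.

[10] A. Bernstein, Y. Disser, M. Groß. General bounds for incremental maximization. arXiv:1705.10253.

[11] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: better than greedy. arXiv:2606.28558.

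[12] Y. Kobayashi, K. Takazawa. Randomized strategies for cardinality robustness in the knapsack problem. *Theoretical Computer Science*, 2017.

[13] A. Charnes, W. W. Cooper. Programming with linear fractional functionals. *Naval Research Logistics Quarterly*, 1962.

## Appendix A: Properties of the utilities

### A.1 Proof of Proposition 3.1

Up to an additive constant, the expectation of an instance-wise weighted utility is $\sum_j\sum_{i\in S_j}g_{ij}$, with gains that do not depend on the prediction. Macro-recall has the same form, with
$$g_{ij}=\frac{\eta_{ij}}m\,\mathbb E\Big[\Big(1+\sum_{i'\ne i}y_{i'j}\Big)^{-1}\Big].$$
Sorting each row by gain is optimal at every $k$.

For coverage we apply the greedy argument of [7] to whole positions. Expected coverage equals $m^{-1}\sum_j\big(1-\prod_{i\in S_j}(1-\eta_{ij})\big)$, which is monotone and submodular in the set of predicted pairs. Starting from the empty prediction, choose position $t+1$ of all lists jointly to maximize $\Psi(\hat Y^{t+1})$.

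An optimal prediction at $k$ splits into $k$ layers, each with one label per instance. By monotonicity and submodularity, adding the best of these layers to $\hat Y^t$ gains at least $(\Psi_k^*-\Psi(\hat Y^t))/k$. If a label of this layer is already in its list, replacing it by an unused label cannot reduce the gain. Induction gives $\Psi(\hat Y^k)\ge(1-(1-1/k)^k)\Psi_k^*$. ∎

### A.2 Proof of Lemma 3.2

Let $\Delta=\mathrm{tp}+a\,\mathrm{fp}+b\,\mathrm{fn}$ and $Y=\sum_iy_{ij}$. The conditions in (1) give
$$\max\{a|S|,\ bY\}\le\Delta\le a|S|+bY.$$
For $i\in S$, let $\sigma_i$ be the expectation of $a/\Delta$ when $y_{ij}$ is set to $1$. Independence of the rows gives $u_j(S)=\sum_{i\in S}\eta_{ij}\sigma_i$.

With $y_{ij}=1$ we have $Y=1+Y'$, where $Y'$ is a sum of independent Bernoulli variables and $P_j-1\le\mathbb EY'\le P_j$. Jensen's inequality gives $\sigma_i\ge1/(|S|+d_j)$. The bound $\Delta\ge a|S|$ gives $\sigma_i\le1/|S|\le1$. The bound $\Delta\ge bY$ gives
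$$\frac ba\sigma_i\le\mathbb E\frac1{1+Y'}=\int_0^1\mathbb Ez^{Y'}dz\le\int_0^1e^{-(1-z)\mathbb EY'}dz\le\min\Big\{1,\frac1{\mathbb EY'}\Big\}.$$
Since $d_j\le1+2b/a+(b/a)\mathbb EY'$, we conclude that $d_j\sigma_i\le1+2+1$. ∎

## Appendix B: Proof of Theorem 5.1

**Construction.** Let $q=\lceil(\ln T)^{1/3}\rceil$, with $T$ large enough that $2\le q\le T/2$. Call $K$ of the labels *real*. The others, at least $K$ in number, have probability zero everywhere.

For each level $\ell\in[T]$, split the real labels into $\lceil K/k_\ell\rceil\le2K/k_\ell$ groups of size at most $k_\ell$. For each group create $q$ instances of level $\ell$. On these instances the labels of the group have probability $\theta_\ell=q^{\ell-T-1}/2$, and all other labels have probability zero.

Each real label has positive probability on exactly $qT$ instances. Also $P_j=q\sum_\ell\theta_\ell\le1$, so $d_j\le d:=1+2b/a$.

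**Value for a known budget.** At budget $k_\ell$, let each instance of level $\ell$ predict its group. Fill all other slots of all instances with zero-probability labels. Lemma 3.2 yields
$$U^*_{k_\ell}\ge K\theta_\ell\,\frac q{q+d}.\tag{4}$$

**Value of a ranking.** Fix a ranking. For a real label $j$, order its $qT$ instances by the position of $j$ in their lists, breaking ties arbitrarily. Let $\nu_j(i)$ be the index of instance $i$ in this order. If $i\in S_j^k$, then $|S_j^k|\ge\nu_j(i)$. Lemma 3.2 therefore gives
$$\sum_{\ell=1}^T\frac{U(\hat Y^{k_\ell})}{\theta_\ell}\le\sum_{\ell=1}^T\ \sum_{(i,j):\ i\in S_j^{k_\ell},\ \eta_{ij}>0}\frac{q^{\,\mathrm{level}(i)-\ell}}{\nu_j(i)}.$$

First take the terms with $\mathrm{level}(i)\le\ell$. Summing over $\ell$ for each pair, and then over pairs, bounds their total by
$$K\,\frac q{q-1}\big(1+\ln(qT)\big).$$

Next fix $\ell$ and $r\ge1$. There are at most $2qK/k_{\ell+r}$ instances of level $\ell+r$, and each makes $k_\ell$ predictions. They give at most $2qKT^{-r}$ terms, each at most $q^r$. All terms with $\mathrm{level}(i)>\ell$ thus total at most
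$$2qKT\sum_{r\ge1}(q/T)^r\le4q^2K.$$

Combining these bounds with (4),
$$\sum_{\ell=1}^T\frac{U(\hat Y^{k_\ell})}{U^*_{k_\ell}}\le\Big(1+\frac dq\Big)\Big[\frac q{q-1}\big(1+\ln(qT)\big)+4q^2\Big]=\Big(1+O\big((\ln T)^{-1/3}\big)\Big)\ln T.\qquad∎$$

## Appendix C: Analysis of the algorithm

Throughout, $R$ is fixed and $x\to\infty$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $n,m,\eta,\mathcal K,a,b$. We use $\rho=O(c)$, $\Lambda^{R+2}\le x$ and $\rho A=o(1)$.

For $s\notin\mathcal S$ we have $\mu_s=0$. For $s\in\mathcal S$, the definitions give
$$v_s\le w_s\le(1+A)v_s,\qquad cw_s\ge Af,\qquad\mu_s\le(1+A)\frac{w_s-w_{s-1}}{Rw_s}\le1+A.\tag{5}$$

### C.1 Proof of Lemma 4.1

Let $\mathcal S^+=\mathcal S+\{0,\dots,R-1\}$. For each $t\in\mathcal S^+$, some $k\in\mathcal K$ satisfies $t-R+1\le\log_\Lambda k<t+1$. Hence $[t+1,t+2]\subseteq[\log_\Lambda k,\ \log_\Lambda(kx)]$. The width assumption gives
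$$|\mathcal S|\le|\mathcal S^+|\le x\log_\Lambda x=(R+2+o(1))x.$$

The term $Af/c$ affects $\mu_s$ only at the first stage of $\mathcal S$, where it adds at most $A/R$. By the inequality between the arithmetic and harmonic means,
$$\sum_s\mu_s\le\frac AR+\frac1{R^2}\sum_s\sum_{r=0}^{R-1}\frac{\bar v_s-\bar v_{s-1}}{v_{s+r}}=\frac AR+\frac1{R^2}\sum_{t\ge0}\frac{\bar v_t-\bar v_{t-R}}{v_t}.$$
Each term of the last sum is at most $1$, and it vanishes unless $t\in\mathcal S^+$. Thus $\sum_s\mu_s\le A/R+|\mathcal S^+|/R^2\le M$ for large $x$. ∎

### C.2 The draws

If label $j$ has look-ahead $r$ at stage $s$, then
$$R^2d_j\le D_{js}\le R^2d_j\Lambda^{R-r}.\tag{6}$$
Put $\kappa=8R^3\rho(1+A)\Lambda^{R+1}$. Then $\kappa=O(\ln^3x/\Lambda)=o(1)$. The constraints in (2), together with (5), (6) and $N_s\ge\Lambda^s/2$, give
$$\lambda_{ijs}\le4R^2\rho\Lambda^R\mu_s\le\frac{\kappa\mu_s}{1+A},\tag{7}$$
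$$\sum_j\lambda_{ijs}\le\sum_{r=0}^{R-1}\rho\mu_sR^2\Lambda^{R-r}\cdot4\Lambda^{s+r+1}\le\kappa N_s.\tag{8}$$
Both bounds hold for all starting times. In particular, the $\lambda_{ijs}$ are valid probabilities for large $x$.

We have $0\le M_s\le M$ and $R\tau=M/R$. So at any stage of $\mathcal S$, each label has each look-ahead with probability exactly $\pi=\tau/((1+2/R)M)$. By (3),
$$\sum_{i,j}\mathbb E\Big[\lambda_{ijs}\frac{\eta_{ij}}{D_{js}}\Big]=\pi\rho\,\mu_s\sum_{r=0}^{R-1}v_{s+r}=\pi\rho\,(w_s-w_{s-1}).\tag{9}$$
Here $\pi\rho=R^3\ln\Lambda/((R+2)(R+3)x)$. Since $\ln\Lambda=(1-o(1))(\ln x)/(R+2)$, for large $x$ we have
$$(1-8/R)\,c\le\pi\rho\le c.\tag{10}$$

### C.3 Lost draws

Let $L_s$ be the sum of $\eta_{ij}/D_{js}$ over the lost draws of stage $s$.

**Lemma C.1.** *With probability $1-o(1)$, we have $\sum_{s\le t}L_s\le cw_t/R$ for all $t$.*

*Proof.* Condition on the starting times and on the event that $(i,j,s)$ is drawn. This draw is lost only if at least $N_s$ other labels are drawn for $i$ at stage $s$. By (8), this has probability at most
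$$\frac{(\kappa N_s)^{N_s}}{N_s!}\le(e\kappa)^{N_s}.$$
Equations (9) and (10) give $\mathbb EL_s\le(e\kappa)^{N_s}c\,(w_s-w_{s-1})$.

By Markov's inequality, $L_s>c(w_s-w_{s-1})/R$ has probability at most $R(e\kappa)^{N_s}$. Since $N_s\ge s+1$ for large $x$, these probabilities sum to $O(\kappa)$. If none of these events occurs, summing over $s\le t$ proves the claim. ∎

### C.4 The value collected at a stage

Fix $t\in\mathcal S$ and let $\mathcal W=\{s\in\mathcal S:\ s\le t,\ w_s>w_t/R\}$. Monotonicity of $w$ and (5) give
$$\sum_{s\in\mathcal W}(w_s-w_{s-1})\ge(1-1/R)\,w_t,\qquad\sum_{s\in\mathcal W}\mu_s\le1+A.\tag{11}$$

Let $Q_j$ be the number of draws of label $j$ in stages up to $t+1$, lost or not. Call a draw $(i,j,s)$ *single* if $s\in\mathcal W$ and the pair $(i,j)$ is drawn at no other stage of $\mathcal W$. Define
$$X_j^t=\sum_{\text{single draws }(i,j,s)}\frac{\eta_{ij}}{\max\{Q_j+d_j,\ D_{js}\}}.$$

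**Lemma C.2.** *With probability $1-o(1)$, we have $\sum_jX_j^t\ge(1-14/R)\,cw_t$ for all $t\in\mathcal S$.*

*Proof.* Fix $t$. We first bound the denominators. With $M_{-1}=0$, the inequality $z\le e^z-1$ gives
$$\rho\mu_{s'}D_{js'}\le e^{\rho\mu_{s'}}(D_{js'}-D_{j,s'-1}).$$
The columns of every solution of (2) sum to at most $1$. Telescoping therefore gives
$$\mathbb E[Q_j\mid B_j]\le\sum_{s'\le t+1}\rho\mu_{s'}D_{js'}\le e^{\rho(1+A)}D_{j,t+1}.$$
For $s\in\mathcal W$, (5) and (11) imply $M_{t+1}-M_s\le2(1+A)$. Hence $\mathbb E[Q_j\mid B_j]\le(1+o(1))D_{js}$.

Condition on $B_j$, and take $s\in\mathcal W$ and $i$ with $\lambda_{ijs}>0$. By (7) and (11), $(i,j,s)$ is a single draw with probability at least $(1-\kappa)\lambda_{ijs}$.

Given this event, $Q_j-1$ is a sum of independent Bernoulli variables with mean at most $(1+o(1))D_{js}$. Its variance is thus at most $2D_{js}$. We use the inequality $\mathbb E\max\{Z,D\}\le\max\{\mathbb EZ,D\}+\sqrt{\operatorname{Var}Z}$, valid for constant $D$. It bounds the conditional expectation of $\max\{Q_j+d_j,D_{js}\}$ by
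$$(1+o(1))D_{js}+2d_j+\sqrt{2D_{js}}\le(1+3/R)D_{js},$$
where we used $D_{js}\ge R^2d_j\ge R^2$ from (6).

Jensen's inequality and (9)–(11) now give, for large $x$,
$$\mathbb E\sum_jX_j^t\ge\frac{1-\kappa}{1+3/R}\sum_{s\in\mathcal W}\pi\rho\,(w_s-w_{s-1})\ge(1-13/R)\,cw_t\ge\frac{Af}2.$$
The last step uses $R\ge26$ and (5).

Each $X_j^t$ depends only on the starting time and the draws of label $j$, so these variables are independent across labels. The single draws of $j$ involve distinct instances, which form a set $S$ with $|S|\le Q_j$. Therefore $0\le X_j^t\le\varphi_j(S)\le f$.

By the multiplicative Chernoff bound, $\sum_jX_j^t$ falls below $(1-1/R)$ times its mean with probability at most $\exp(-A/(4R^2))$. Since $A=\ln^2x$ and $|\mathcal S|=O(x)$, a union bound over $t$ finishes the proof. ∎

### C.5 Proof of Theorem 5.2

Take $R=\max\{26,\lceil15/\varepsilon\rceil\}$ and $C=17(R+2)$. Each label other than the anchor is a filler independently with probability $1/(R+2)$. The expected number of fillers is at least $16K$. By the Chernoff bound, there are fewer than $K$ with probability at most $e^{-2}$.

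For large $x$, with probability at least $3/4$, there are enough fillers and the conclusions of Lemmas C.1 and C.2 both hold. Assume this, and let $k\in\mathcal K$ belong to stage $t$. Then $v(k)\le v_t$.

*Case $t\notin\mathcal S$.* Here $cv_0\le cv_t\le f$, so $0\notin\mathcal S$ and there is an anchor. At every budget up to $K$ it is predicted exactly on $S^*$. Lemma 3.2 gives $U(\hat Y^k)\ge f\ge cv(k)$.

*Case $t\in\mathcal S$.* We claim that every label satisfies
$$u_j(S_j^k)\ge X_j^t-\sum_{\text{lost draws }(i,j,s),\ s\le t}\frac{\eta_{ij}}{D_{js}}.\tag{12}$$
A filler has $B_j>M\ge M_s$ for all $s$, so it has no draws and the right side is zero. The anchor, if there is one, has utility at least $f\ge X_j^t$.

Consider any other label. The first $k$ positions contain blocks $0,\dots,t$ and lie within blocks $0,\dots,t+1$. So $S_j^k$ contains the instance of every single draw of $j$ that was not lost, and $|S_j^k|\le Q_j$. Inequality (12) follows from $u_j\ge\varphi_j$.

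Summing (12) over the labels and applying the two lemmas,
$$U(\hat Y^k)\ge(1-15/R)\,cw_t\ge(1-\varepsilon)\,c\,v(k).\qquad∎$$

## Appendix D: Proof of Corollary 5.3

All upper bounds follow from Theorem 5.1, together with $\Gamma_m\le1$ for bounded $T$. For the lower bounds we apply Theorem 5.2 with $\varepsilon/2$ and a suitable $x$.

1. The spread $T$ of $[K]$ is the largest integer with $T^{T-1}\le K$. Hence $K<(T+1)^T$, and $[K]$ has width at most $x=T+1$. Moreover, $T\ln T\sim\ln K$ and $\ln T\sim\ln\ln K$. Both $(\ln T)/T$ and $(\ln x)/x$ are therefore asymptotic to $(\ln\ln K)^2/\ln K$.

2. A set of $t$ budgets has width at most $t$, and $\{1,t,\dots,t^{t-1}\}$ has spread $t$.

3. Select the smallest budget, and then repeatedly select the smallest budget that is at least $T+1$ times the previous selection. By maximality of $T$, at most $T$ budgets are selected. Every budget lies in $[k,(T+1)k)$ for some selected $k$. For $x\ge2T$, the union defining the width is thus covered by $T$ intervals of length $2$, so $\mathcal K$ has width at most $x$. Take $x=\max\{2T,x_0\}$. ∎
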